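# SPECTRAL INDEPENDENCE GIVES OPTIMAL MIXING FOR THE HARD-CORE MODEL ON GRAPHS OF BOUNDED DEGENERACY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that the hard-core model on an $n$-vertex $k$-degenerate graph is $\eta$-spectrally independent for all vertex fugacities in $[0,\lambda]$. We prove that continuous-time Glauber dynamics then contracts relative entropy by a factor $Ce^{-ct}$, and that the discrete-time chain mixes in $O(n\log n)$ steps. The constants depend only on $k,\lambda,\eta$. No bound on the maximum degree or on the marginals is needed, and the graph need not be bipartite. It follows that on trees, on planar graphs, and on any class of bounded degeneracy closed under adding pendant vertices, linear relaxation time and mixing time $O(n\log(n/\varepsilon))$ hold at exactly the same fugacities. We also obtain $O(n\log n)$ mixing with high probability on $G(n,d/n)$, for large fixed $d$ and $\lambda\le c_0/\sqrt d$. The modified logarithmic Sobolev inequality fails in this setting. We replace it by a Lyapunov functional that adds to the relative entropy the relative entropies of randomly thinned configurations.

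## 1. STATEMENT AND THE THINNED-ENTROPY PRINCIPLE

Let $G$ be a graph with vertex set $V$ and $n=|V|$. For $z\in[0,\infty)^V$, the hard-core measure on the independent sets of $G$ is
$$\mu_z(\sigma)\propto\prod_{v\in\sigma}z_v .$$
Write $\sigma_v=\mathbf 1\{v\in\sigma\}$. A vertex of fugacity zero is regarded as deleted. Heat-bath Glauber dynamics has generator $L$ and discrete-time transition matrix $M$, where
$$P_vf=\mathbb E_{\mu_z}[f\mid\sigma_{V\setminus\{v\}}],\qquad L=\sum_v(P_v-I),\qquad M=I+L/n .$$
Let $t_{\rm mix}(\varepsilon)$ be the worst-start total-variation mixing time of $M$, and let $D(\cdot\|\cdot)$ denote relative entropy.

The graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbors. Forests are $1$-degenerate and planar graphs are $5$-degenerate. Our hypothesis is
$$\operatorname{Var}_{\mu_z}\Big(\sum_vh_v\sigma_v\Big)\le\eta\sum_vh_v^2\,\mu_z(\sigma_v)\qquad\text{for all }z\in[0,\lambda]^V,\ h\in\mathbb R^V. \tag{1.1}$$
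Up to normalization, this is the spectral independence of [2] in the complete form used in [4]. It covers all pinnings, since pinning spins only sets some fugacities to zero.

**Theorem 1.1.** *Fix $k\ge1$ and $\lambda,\eta>0$. There are $C,c>0$, depending only on these parameters, with the following property. Let $G$ be $k$-degenerate and satisfy (1.1). Then, for all $z\in[0,\lambda]^V$, $\nu\ll\mu_z$, $t\ge0$ and $0<\varepsilon\le1/4$,*
$$D(\nu e^{tL}\|\mu_z)\le Ce^{-ct}D(\nu\|\mu_z), \tag{1.2}$$
$$t_{\rm mix}(\varepsilon)\le Cn\big(\log(n+1)+\log(1/\varepsilon)\big). \tag{1.3}$$

**Corollary 1.2.** *Let $\mathcal G$ be a class of $k$-degenerate graphs that is closed under adding a pendant vertex, and fix $\lambda>0$. For the constant fugacity $z\equiv\lambda$, the following are equivalent, each with constants uniform over $\mathcal G$:*

*(a) the variance bound in (1.1) holds at $z\equiv\lambda$;*

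*(b) $M$ has spectral gap $\Omega(1/n)$;*

*(c) the entropy bound (1.2) holds;*

*(d) the mixing bound (1.3) holds for all $0<\varepsilon\le1/4$.*

Statement (b) is known for all trees when $\lambda<e^2$ [9, Theorem 7], and for all planar graphs when $\lambda\le1/1443$ [10, Theorem 9]. So (c) and (d) hold in those ranges, and any improvement of either range carries over automatically.

**Theorem 1.3.** *There are absolute constants $c_0,d_0>0$ such that, for each fixed $d\ge d_0$, the random graph $G(n,d/n)$ has the following property with probability tending to one. For every $0<\lambda\le c_0/\sqrt d$, the bounds (1.2) and (1.3) hold at fugacity $\lambda$, with constants depending only on $d$.*

For fixed $\lambda$ the order $n\log n$ is optimal here, because a positive fraction of the vertices are isolated. Efthymiou and Feng [11] proved an $n^{1+o(1)}$ bound below the uniqueness threshold, which is about $e/d$. Schiller [12] reached fugacities of order $1/\sqrt d$ with an $O(n^2)$ bound.

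Chen, Liu and Vigoda [3] derived optimal mixing from spectral independence on graphs of bounded degree. Later criteria allow large degrees but control the marginals, either through their stability under pinning [5, 6] or through a uniform lower bound [7]. At constant fugacity, a star satisfies none of these conditions, since its center is exponentially unlikely to be occupied. In fact, entropy tensorization and the modified logarithmic Sobolev inequality have no degree-independent constants on stars [8, Remark 1.4].

Our starting point is the note [1], which avoids this obstruction on trees for $\lambda\le2^{-10}$. It contracts entropy over a fixed time interval on stars, factorizes entropy over depth levels, and applies monotone censoring. We keep its finite-time viewpoint. Its other steps need a tree or a bipartition, so our proof is different.

Delete each occupied vertex independently with probability $s$, and write $\tilde\nu_s$ for the law of the result. We show that, for suitable constants $C_1$ and $s_0$, the functional
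$$\Phi(\nu)=D(\nu\|\mu_z)+2C_1\int_0^{s_0}D\big(\tilde\nu_s\,\|\,(\widetilde{\mu_z})_s\big)\,\frac{ds}{1-s} \tag{1.4}$$
is comparable to $D(\nu\|\mu_z)$ and decays exponentially along the dynamics. Adding a correction to the entropy is the strategy of hypocoercivity [15]. Thinning is the down step of the field dynamics [4], which we treat as a localization scheme [6].

The proof rests on three estimates. Sums of local functions have nearly additive variance (Section 5). The events that a vertex has no occupied later neighbor satisfy an entropy inequality with a uniform constant, however rare they are (Section 6). At small fugacity, birth rates are close to equilibrium unless some vertices are occupied much too often (Section 4).

## 2. ENTROPY UNDER ANNOUNCEMENTS AND THINNING

Fix a degeneracy ordering. The earlier neighbors of $v$ are its *parents*, $\mathrm{pa}(v)$, and the later ones are its *children*, $\mathrm{ch}(v)$. Thus $|\mathrm{pa}(v)|\le k$. Fix also a proper coloring with $k+1$ colors. Define the events
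$$B_v=\{\sigma\cap\mathrm{ch}(v)=\emptyset\},\qquad A_v=B_v\cap\{\sigma_v=0\},\qquad O_v=A_v\cap\{\sigma\cap\mathrm{pa}(v)=\emptyset\}.$$
We call $B_v$ the *hole* at $v$.

Throughout, $\pi=\mu_z$ with $z\in[0,\lambda]^V$, and $\pi_v=\pi(\sigma_v)$. Given the other spins, $v$ is vacant with probability at least $1/(1+z_v)$. Hence
$$\pi_v=z_v\pi(O_v),\qquad \kappa\,\pi(B_v)\le\pi(O_v)\le\pi(B_v),\qquad\kappa=(1+\lambda)^{-k-1}. \tag{2.1}$$
Here $\lambda$ may be replaced by $\max_v z_v$.

We use the scalar functions
$$\Psi(a,b)=a\log\frac ab-a+b,\qquad \Xi(a,b)=(a-b)\log\frac ab,$$
$$\psi(t,b)=\frac{t^2}{|t|+b},\qquad\Delta(a,b)=\psi(a-b,b).$$
Each is jointly convex and homogeneous of degree one, and therefore subadditive. The function $\psi$ increases with $|t|$ and decreases with $b$. It satisfies $\psi(t+t',b)\le2\psi(t,b)+2\psi(t',b)$, and for $r\ge1$ also $\psi(rt,b)\le r^2\psi(t,b)$ and $\psi(t,b)\le r\psi(t,rb)$. With absolute constants,
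$$\begin{gathered}\Delta(a,b)\asymp(\sqrt a-\sqrt b)^2,\qquad \Delta\le\Xi,\qquad \Psi(a,b)\asymp\Delta(a,b)\ \text{ if }a\le8b,\\ \Delta(a,b)\asymp a\ \text{ and }\ \Psi(a,b)\asymp a\log(a/b)\ \text{ if }a\ge2b.\end{gathered} \tag{2.2}$$
We also use the variational inequality
$$\nu(g)\le D(\nu\|\pi)+\log\pi(e^g). \tag{2.3}$$
Terms indexed by events of zero reference probability are always omitted.

The next lemma is standard in the theory of localization schemes; compare [6, 13, 14].

**Lemma 2.1** (Announcements). *Let $E_\alpha$ be finitely many events, with rates $r_\alpha\ge0$. Given $\sigma$, announce each event containing $\sigma$ after an independent exponential time of rate $r_\alpha$. For priors $\nu\ll\pi$, let $\nu_{[t]},\pi_{[t]}$ be the posteriors given the set of events announced by time $t$. Then $\pi_{[t]}$ is proportional to $\pi\exp(-t\sum_\alpha r_\alpha\mathbf 1_{E_\alpha})$, restricted to the announced events. Moreover,*
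$$-\frac d{dt}\mathbb E_\pi\operatorname{Var}_{\pi_{[t]}}H=\mathbb E_\pi\sum_\alpha r_\alpha\frac{\operatorname{Cov}_{\pi_{[t]}}(H,\mathbf 1_{E_\alpha})^2}{\pi_{[t]}(E_\alpha)},$$
$$-\frac d{dt}\mathbb E_\nu D(\nu_{[t]}\|\pi_{[t]})=\mathbb E_\nu\sum_\alpha r_\alpha\Psi\big(\nu_{[t]}(E_\alpha),\pi_{[t]}(E_\alpha)\big).$$

*Proof.* The posterior is given by Bayes' rule. Events already announced contribute zero to both sums, so by memorylessness it suffices to differentiate at $t=0$.

The loss of variance equals the variance of the posterior mean. By the chain rule, the loss of entropy equals the relative entropy between the two laws of the announced set. Under $\nu$ this set is $\{\alpha\}$ with probability $tr_\alpha\nu(E_\alpha)+O(t^2)$, and it has two or more elements with probability $O(t^2)$. The same holds under $\pi$. Expanding to first order gives both formulas. $\square$

Take the events $\{\sigma_v=1\}$ with unit rates, and put $s=e^{-t}$. The announced set $S$ keeps each occupied vertex independently with probability $1-s$. Its law is $\tilde\nu_s$, and $\mathbb E_s$ denotes expectation over $S\sim\tilde\nu_s$.

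Let $\nu^S,\pi^S$ be the conditional laws of the hidden part $\sigma\setminus S$. Then $\pi^S$ is the hard-core measure with fugacities
$$z_v^S=sz_v\mathbf 1\{v\notin S\cup N(S)\}.$$
For $Q\subseteq V$ write $\sigma_Q=\prod_{v\in Q}\sigma_v$, and set
$$a_Q^S=\nu^S(\sigma_Q),\qquad\pi^S_Q=\pi^S(\sigma_Q),\qquad b_v^S=z_v^S\,\nu^S(O_v).$$
If $Q$ is disjoint from $S$, then directly from the definitions
$$\tilde\nu_s(S\cup Q)=\Big(\frac{1-s}s\Big)^{|Q|}\tilde\nu_s(S)\,a_Q^S . \tag{2.4}$$
Moreover, under $\nu^S(\cdot\mid\sigma_Q=1)$ the hidden vertices outside $Q$ have law $\nu^{S\cup Q}$. The same statements hold for $\pi$. In particular, for $s\le1/2$ and any $Y\ge0$,
$$\mathbb E_s\big[a_Q^S\,Y(S\cup Q)\big]\le\mathbb E_sY(S). \tag{2.5}$$

Define
$$J_s=\mathbb E_sD(\nu^S\|\pi^S),\qquad F_s=\mathbb E_s\sum_v\Psi(a_v^S,\pi_v^S).$$
For a function $H$, let $\mathcal V_s(H)$ be the mean of $\operatorname{Var}_{\pi^S}H(S\cup\cdot)$ over $S\sim\tilde\pi_s$. Let $R_S(H)=\sum_v\operatorname{Cov}_{\pi^S}(H,\sigma_v)^2/\pi_v^S$. Lemma 2.1 gives
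$$J_s=\int_0^sF_r\,\frac{dr}r,\qquad\mathcal V_s(H)=\int_0^s\mathbb E_{S\sim\tilde\pi_r}R_S(H)\,\frac{dr}r, \tag{2.6}$$
with $J_1=D(\nu\|\pi)$ and $\mathcal V_1(H)=\operatorname{Var}_\pi H$.

Apply (1.1) to $\pi^S$ with $h_v=\operatorname{Cov}_{\pi^S}(H,\sigma_v)/\pi_v^S$. Cauchy–Schwarz gives $R_S(H)\le\eta\operatorname{Var}_{\pi^S}H$. Therefore
$$\mathcal V_s(H)\ge s^\eta\operatorname{Var}_\pi H. \tag{2.7}$$

## 3. SUMS OF LOCAL FUNCTIONS

A finite family of functions or events is *sparse* if its members depend on sets of spins $U_\alpha$ such that each vertex lies in at most $k+1$ of these sets. The families $(B_v)$, $(A_v)$ and $(\sigma_v)$ are sparse. The family $(O_v)$ need not be.

For $\zeta\le\lambda$, let $K(\zeta)$ be the least $K\ge1$ such that
$$\operatorname{Var}_{\mu_z}\Big(\sum_\alpha g_\alpha\Big)\le K\sum_\alpha\operatorname{Var}_{\mu_z}g_\alpha \tag{3.1}$$
for all $z\in[0,\zeta]^V$ and all sparse families. At most $(k+1)n$ members are nonconstant, so $K(\zeta)\le(k+1)n$. By (2.7),
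$$K(\zeta)\le s^{-\eta}K(s\zeta). \tag{3.2}$$
Section 5 bounds $K(\lambda)$ independently of $G$. Until then, $K$ denotes any upper bound for $K(\zeta)$, and $\delta=1/(8K)$.

The following lemma is a bounded-tilt analogue of Finner's inequality for product measures [16].

**Lemma 3.1** (Bounded local tilts). *Let $z\in[0,\zeta]^V$ and $\nu\ll\pi$. For sparse families of functions $0\le g_\alpha\le1$ and of events $E_\alpha$,*
$$\pi\Big(\prod_\alpha(1+\delta g_\alpha)\Big)\le\exp\sum_\alpha\pi(g_\alpha), \tag{3.3}$$
$$\sum_\alpha\Delta\big(\nu(E_\alpha),\pi(E_\alpha)\big)\le11K\,D(\nu\|\pi). \tag{3.4}$$
*Suppose instead that the events $E_\alpha$ depend on nonempty sets $U_\alpha$ of at most $k$ spins. If weights $\omega_\alpha\ge0$ satisfy $\sum_{\alpha:x\in U_\alpha}\omega_\alpha\le w$ for every $x$, then*
$$\sum_\alpha\omega_\alpha\,\Delta\big(\nu(E_\alpha),\pi(E_\alpha)\big)\le44kKw\,D(\nu\|\pi). \tag{3.5}$$

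*Proof.* Fix the sets $U_\alpha$ of a sparse family, say $m$ of them. In this proof $g_\alpha$ and $h_\alpha$ are functions of $\sigma_{U_\alpha}$. Let $\mathcal P_t$ consist of all measures proportional to $e^{\sum g_\alpha}\pi'$, where $\pi'$ is a pinning of $\pi$ and $0\le g_\alpha\le t$. Let $K_t$ be the least constant such that
$$\operatorname{Var}_\varpi\Big(\sum h_\alpha\Big)\le K_t\sum\varpi(h_\alpha^2)\qquad\text{for all }\varpi\in\mathcal P_t\text{ and all }(h_\alpha).$$
Then $K_0\le K$. Rescaling the tilt and comparing densities gives $K_t\le K_{t'}\le e^{2m(t'-t)}K_t$ for $t\le t'$. So $K_t$ is continuous in $t$.

For $\varpi\in\mathcal P_t$ and any $H$, take $h_\alpha=\varpi(H\mid\sigma_{U_\alpha})-\varpi(H)$ and apply Cauchy–Schwarz. This gives
$$\sum_\alpha\operatorname{Var}_\varpi\big(\varpi(H\mid\sigma_{U_\alpha})\big)\le K_t\operatorname{Var}_\varpi H.$$
Now announce each event $\{\sigma_{U_\alpha}=\xi\}$ at rate $g_\alpha(\xi)$, where $(g_\alpha)$ is the tilt defining $\varpi$. Up to time $1$ all posteriors lie in $\mathcal P_t$, and at time $1$ they are pinnings of $\pi$. By Lemma 2.1 and the last display, the expected variance decays at rate at most $tK_t$. Hence $K_t\le Ke^{tK_t}$.

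For $t\le2\delta$ this excludes the value $K_t=2K$, because $e^{1/2}<2$. By continuity, $K_{2\delta}\le2K$.

Let $|g_\alpha|\le\delta$, and let $\varpi_r\propto e^{r\sum g_\alpha}\pi$ for $0\le r\le1$. Adding constants to the $g_\alpha$ shows that $\varpi_r\in\mathcal P_{2\delta}$. The function $W(r)=\sum\varpi_r(g_\alpha^2)$ therefore satisfies
$$W'(r)=\operatorname{Cov}_{\varpi_r}\Big(\sum g_\alpha^2,\sum g_\alpha\Big)\le2K\delta W(r)=W(r)/4 .$$
So the second derivative of $r\mapsto\log\pi(e^{r\sum g_\alpha})$ is at most $2Ke^{1/4}W(0)$. Taylor's formula gives
$$\log\pi\big(e^{\sum g_\alpha}\big)\le\sum\pi(g_\alpha)+2K\sum\pi(g_\alpha^2). \tag{3.6}$$

Inequality (3.3) follows from (3.6) and $1+x\le e^x$.

For (3.4), write $q=\nu(E_\alpha)$ and $p=\pi(E_\alpha)$. Use $g_\alpha=\delta\frac{q-p}{|q-p|+p}\mathbf 1_{E_\alpha}$ in (2.3) and (3.6). The result is $D(\nu\|\pi)\ge(\delta-2K\delta^2)\sum\Delta(q,p)$.

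For (3.5), select each $\alpha$ independently with probability $\omega_\alpha/(2kw)$. Keep it if no other selected set meets $U_\alpha$. The kept sets are disjoint, and $\alpha$ is kept with probability at least $\omega_\alpha/(4kw)$. Average (3.4) over the kept family. $\square$

For $U\subseteq V$ put
$$X_U=|\sigma\cap U|,\qquad N_U=\sum_{u\in U}z_u\mathbf 1_{B_u}.$$

**Lemma 3.2** (The cost of a hole). *Let $z\in[0,\zeta]^V$ and $\rho=\exp(-2K\sqrt\lambda)$. For every $U$ and every $0\le\tau\le1$,*
$$\pi(N_U\mid X_U=0)\ge\rho\,\pi(N_U),\qquad \kappa\rho\,\tau\,\pi(N_U)\le\log\frac{\pi(\tau^{X_U})}{\pi(X_U=0)}\le\frac{\tau\,\pi(N_U)}\rho . \tag{3.7}$$
*In particular, $p_v=\pi(B_v)$ and $m_v=\pi(N_{\mathrm{ch}(v)})$ satisfy*
$$\kappa\rho\,m_v\le\log(1/p_v)\le m_v/\rho. \tag{3.8}$$

*Proof.* Let $\pi^{(t)}\propto t^{X_U}\pi$ and $\varphi(t)=\pi^{(t)}(N_U)$. By (2.1),
$$\kappa t\varphi(t)\le\pi^{(t)}(X_U)\le t\varphi(t).$$
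By (3.1), the variances of $N_U$ and $X_U$ under $\pi^{(t)}$ are at most $K\lambda\varphi(t)$ and $Kt\varphi(t)$. Their covariance is $t\varphi'(t)$. Hence $|\varphi'(t)|\le K\sqrt{\lambda/t}\,\varphi(t)$, and so
$$\rho\,\varphi(1)\le\varphi(t)\le\varphi(1)/\rho\qquad(0\le t\le1).$$
The case $t=0$ is the first claim. For the second, integrate $\frac d{dt}\log\pi(t^{X_U})=\pi^{(t)}(X_U)/t$. $\square$

## 4. BIRTH RATES AT SMALL FUGACITY

Say that $v$ is *in excess at $S$* if $a_v^S\ge8\pi_v^S>0$. Write $F_s=F_s^++F_s^-$, where $F_s^+$ collects the terms of the vertices in excess.

In this section, the constants in $\lesssim$ depend only on $k$, $\lambda$ and an upper bound $K$ for $K(\zeta)$.

**Proposition 4.1.** *Let $\nu$ have the same support as $\pi$. Suppose that $0<s\le1/2$ and $s\max_vz_v\le\zeta\le\lambda$. Then*
$$\mathbb E_s\sum_u\Delta(b_u^S,\pi_u^S)\lesssim\zeta J_s+F_s^+ . \tag{4.1}$$

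Without the parents, this would follow from (3.4). The difficulty is that one parent appears in the events $O_u$ of all its children. We remove the parents by moving them into $S$, using (2.5).

*Proof.* We consider only sets $Q$ with $\pi_Q^S>0$. Put $\beta_u^S=\pi^S(A_u)$, and for $x\in\mathrm{pa}(u)$ put
$$\theta_{ux}^S=\big|\beta_u^{S\cup\{x\}}-\beta_u^S\big|+\mathbf 1\{z_u^S>0\}\,\beta_u^S .$$
Note that $\beta_u^{S\cup\{x\}}=\pi^S(A_u\mid\sigma_x=1)$. Define
$$Y_u(S)=\Delta\big(\nu^S(A_u),\beta_u^S\big)+\sum_{\emptyset\ne Q\subseteq\mathrm{pa}(u)}\psi\Big((a_Q^S-\pi_Q^S)\min_{x\in Q}\theta_{ux}^S,\ \beta_u^S\Big).$$
We prove two bounds for each fixed $S$:
$$\sum_usz_uY_u(S)\lesssim\zeta D(\nu^S\|\pi^S)+\sum_{x\text{ in excess}}\Psi(a_x^S,\pi_x^S), \tag{4.2}$$
$$\Delta\big(\nu^S(O_u),\pi^S(O_u)\big)\lesssim\mathcal Y_u:=\sum_{Q\subseteq\mathrm{pa}(u)}a_Q^S\,Y_u(S\cup Q)\qquad\text{if }z_u^S>0. \tag{4.3}$$
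To deduce (4.1), multiply (4.3) by $z_u^S\le sz_u$, take expectations, and apply (2.5) and then (4.2).

*Proof of (4.2).* Drop the superscript $S$ from $a,\pi,\beta,\theta$, and let $p_x,m_x$ refer to $\pi^S$. By (3.4), the first terms of the $Y_u$ contribute $\lesssim\zeta D(\nu^S\|\pi^S)$.

Fix $x$ with $\pi_x>0$, and let $\pi_x\le t\le1$. The mixture $(1-t)\pi^S+t\pi^S(\cdot\mid\sigma_x=1)$ has relative entropy at most $2t\log(1+t/\pi_x)$ with respect to $\pi^S$. Apply (3.4) to this mixture and the events $A_u$. For the second term of $\theta_{ux}$, use $\psi(t\beta_u,\beta_u)\le t^2\beta_u$. We obtain
$$\sum_{u\in\mathrm{ch}(x)}sz_u\,\psi(t\theta_{ux},\beta_u)\lesssim\zeta t\log(1+t/\pi_x)+t^2m_x . \tag{4.4}$$
By (3.8), $m_x\lesssim\log(1/p_x)$, and we know that $\pi_x\le\min(1,\zeta)\,p_x$. This has two consequences.

* At $t=\pi_x$, the right side of (4.4) is $\lesssim\zeta\pi_x$.
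* If $x$ is in excess and $t=a_x$, it is $\lesssim\Psi(a_x,\pi_x)$, because $t\log(1/\pi_x)\le1+\log(t/\pi_x)$.

If $Q$ contains a vertex $x$ in excess, then $|a_Q-\pi_Q|\le a_x$. Each $u$ has at most $2^k$ sets $Q$. So the second consequence bounds all such terms by the last sum in (4.2).

For any other pair $(u,Q)$, the corresponding term of $sz_uY_u$ is at most $\omega_{u,Q}\,\Delta(a_Q,\pi_Q)$, where
$$\omega_{u,Q}=\frac{sz_u}{\beta_u}\big(|a_Q-\pi_Q|+\pi_Q\big)\min_{x\in Q}\theta_{ux}^2 .$$
For every $x\in Q$ we have $|a_Q-\pi_Q|+\pi_Q\le10\pi_x$ and $\pi_x\theta_{ux}\le3\beta_u$. Hence
$$\omega_{u,Q}\le40\,sz_u\,\psi(\pi_x\theta_{ux},\beta_u)/\pi_x .$$
By the first consequence, the total weight of the pairs with $x\in Q$ is $\lesssim\zeta$. Now (3.5), applied to the events $\{\sigma_Q=1\}$, completes the proof of (4.2).

*Proof of (4.3).* Write
$$\beta_Q=\beta_u^{S\cup Q},\qquad\beta=\beta_\emptyset,\qquad a_Q=a_Q^S,\qquad\pi_Q=\pi_Q^S,\qquad t_Q=(a_Q-\pi_Q)\beta_Q .$$
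Inclusion–exclusion over the parents gives
$$\nu^S(O_u)-\pi^S(O_u)=\sum_{Q\subseteq\mathrm{pa}(u)}(-1)^{|Q|}\Big[a_Q\big(\nu^{S\cup Q}(A_u)-\beta_Q\big)+t_Q\Big]. \tag{4.5}$$
Call $Q$ *regular* if $a_Q\beta_Q\le2\beta$. The empty set is regular. For regular $Q$ and every $t$,
$$\psi(a_Qt,\beta)\le2\psi(a_Qt,a_Q\beta_Q)=2a_Q\psi(t,\beta_Q). \tag{4.6}$$

We claim that $\psi(t_Q,\beta)\lesssim\mathcal Y_u$ whenever all proper subsets of $Q$ are regular. We use induction on $|Q|\le k$, starting from $t_\emptyset=0$. For nonempty $Q$, we first find $Q_0\subsetneq Q$ such that
$$\beta_Q\le2^{k+1}\theta_{ux}^{S\cup Q_0}\qquad\text{for all }x\in Q\setminus Q_0 . \tag{4.7}$$
Put $\beta_*=2^{-k-1}\beta_Q$. If $\beta\ge\beta_*$, then $Q_0=\emptyset$ works, because $z_u^S>0$.

Otherwise, let $Q_0$ minimize $2^{-|Q'|}\max(\beta_{Q'},\beta_*)$ over $Q'\subseteq Q$. The value at $\emptyset$ is $\beta_*$ and the value at $Q$ is at least $2\beta_*$, so $Q_0\ne Q$. For $x\in Q\setminus Q_0$, minimality gives $\beta_{Q_0\cup\{x\}}\ge2\max(\beta_{Q_0},\beta_*)$. Thus $\beta_{Q_0\cup\{x\}}-\beta_{Q_0}\ge\beta_*$, which proves (4.7).

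Put $Q_1=Q\setminus Q_0$, $a'=a_{Q_1}^{S\cup Q_0}$ and $\pi'=\pi_{Q_1}^{S\cup Q_0}$. Then
$$t_Q=(a_{Q_0}-\pi_{Q_0})\,\pi'\beta_Q+a_{Q_0}(a'-\pi')\,\beta_Q .$$
Since $\pi'\beta_Q\le\beta_{Q_0}$, the first term has absolute value at most $|t_{Q_0}|$, and the induction hypothesis applies to it. By (4.6) and (4.7), the second term contributes $\lesssim a_{Q_0}Y_u(S\cup Q_0)$. This proves the claim.

If every $Q$ is regular, then (4.3) follows from (4.5), (4.6), the claim, and $\pi^S(O_u)\ge\kappa\beta$.

Otherwise take a minimal set $Q$ that is not regular. Since $\pi_Q\beta_Q\le\beta$, we have $t_Q\ge\beta$, and the claim gives $\beta\lesssim\mathcal Y_u$. The left side of (4.3) is then at most
$$\nu^S(A_u)+\beta\lesssim\Delta(\nu^S(A_u),\beta)+\beta\lesssim\mathcal Y_u .\qquad\square$$

## 5. A DEGREE-INDEPENDENT VARIANCE BOUND

**Proposition 5.1.** *Under (1.1), $K(\lambda)$ is bounded by a function of $k,\lambda,\eta$.*

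*Proof.* Let $z\in[0,\zeta]^V$ with $\zeta\le\lambda$. In this proof $S\sim\tilde\pi_s$. Write $\nabla_uH(\sigma)=H(\sigma\cup\{u\})-H(\sigma)$ for $\sigma\in O_u$, and set
$$W_S(H)=\sum_u\pi_u^S\,\pi^S(\nabla_uH\mid O_u)^2,\qquad T_S(H)=\sum_uz_u^S\,\frac{\operatorname{Cov}_{\pi^S}(H,\mathbf 1_{O_u})^2}{\pi^S(O_u)} .$$
Removing $u$ from the configuration gives the identity
$$\operatorname{Cov}_{\pi^S}(H,\sigma_u)=\pi_u^S\,\pi^S(\nabla_uH\mid O_u)+z_u^S\operatorname{Cov}_{\pi^S}(H,\mathbf 1_{O_u}).$$
Consequently $R_S\le2W_S+2T_S$ and $W_S\le2R_S+2T_S$.

For $s\le1/2$, apply Proposition 4.1 with $s\zeta$ in place of $\zeta$, and with $\nu=(1+t(H-\pi H))\pi$. For small $t$, no vertex is in excess at any $S$. Dividing by $t^2$ and letting $t\to0$ gives
$$\mathbb E_sT_S(H)\le C_K\,s\zeta\,\mathcal V_s(H).$$
Here $K$ is any upper bound for $K(\zeta/2)$, and $C_K$ depends only on $k,\lambda,K$.

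Suppose that $C_K\zeta\le1/2$. Then $\int_0^{1/2}\mathbb E_sT_S(H)\,ds/s\le\mathcal V_{1/2}(H)/4$. Put $\overline W(H)=\int_0^{1/2}\mathbb E_sW_S(H)\,ds/s$. By (2.6),
$$\mathcal V_{1/2}(H)\le4\overline W(H),\qquad\overline W(H)\le3\mathcal V_{1/2}(H).$$

For a sparse family, $\nabla_ug_\alpha$ is nonzero for at most $k+1$ indices $\alpha$. Hence $\overline W(\sum g_\alpha)\le(k+1)\sum\overline W(g_\alpha)$. Together with (2.7), this yields
$$K(\zeta)\le K_*:=12(k+1)2^\eta .$$

Let $\zeta_0=\min(\lambda,1/(2C_{K_*}))$. The trivial bound $K=(k+1)n$ shows that $K(2^{-j}\zeta_0)\le K_*$ for all large $j$. Downward induction on $j$, now with $K=K_*$, gives $K(\zeta_0)\le K_*$. Finally, (3.2) gives $K(\lambda)\le(\lambda/\zeta_0)^\eta K_*$. $\square$

From now on $K$ is this bound for $K(\lambda)$, and all constants depend only on $k,\lambda,\eta$.

## 6. THE ENTROPY OF HOLES

The sum in (3.4) is smaller than the corresponding sum of $\Psi$ by logarithms of likelihood ratios, which can be as large as the degrees. We now recover these logarithms. The second inequality below is a form of entropic independence [5].

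**Proposition 6.1.** *For all $z\in[0,\lambda]^V$ and $\nu\ll\pi$,*
$$\sum_v\Psi\big(\nu(B_v),\pi(B_v)\big)\lesssim D(\nu\|\pi),\qquad\sum_v\Psi\big(\nu(\sigma_v),\pi_v\big)\lesssim D(\nu\|\pi). \tag{6.1}$$

*Proof.* Write $D=D(\nu\|\pi)$ and $q_v=\nu(B_v)$, and let $p_v,m_v$ be as in Lemma 3.2. Put
$$\mathcal H=\{v:q_v\ge2p_v\},\qquad\ell_v=\log(q_v/p_v)\le m_v/\rho .$$
By (3.4) and (2.2), the vertices outside $\mathcal H$ contribute $\lesssim D$ to the first sum, and $\sum_{\mathcal H}q_v\lesssim D$. It remains to prove $\sum_{\mathcal H}q_v\ell_v\lesssim D$.

*A comparison principle.* For $v\in\mathcal H$, let $E_v\subseteq B_v$ be events. Let $0\le g_v\le1$ be functions of the spins in $\mathrm{ch}(v)$ with $\pi(g_v)\le q_v$. Suppose that, for a constant $c>0$,
$$\pi\Big(\bigcap_{v\in T}E_v\Big)\le e^{-c\sum_{T}\ell_v}\,\pi\Big(\prod_{v\in T}g_v\Big)\qquad\text{for all }T\subseteq\mathcal H. \tag{6.2}$$
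Expand both products below and use (3.3):
$$\pi\Big(\prod_{\mathcal H}(1+\delta e^{c\ell_v}\mathbf 1_{E_v})\Big)\le\pi\Big(\prod_{\mathcal H}(1+\delta g_v)\Big)\le\exp\sum_{\mathcal H}q_v .$$
Apply (2.3) to the logarithm of the first product. This gives
$$c\sum_{\mathcal H}\nu(E_v)\ell_v\le D+\big(1+\log(1/\delta)\big)\sum_{\mathcal H}q_v\lesssim D. \tag{6.3}$$

We use this principle twice. Put $\gamma=\rho/(4k)$ and $Z_v=\{N_{\mathrm{ch}(v)}\le\gamma m_v\}$.

*Holes with few available children.* Take $E_v=B_v\cap Z_v$ and $g_v=\mathbf 1_{B_v}$. Given $T$, let $U=\bigcup_{v\in T}\mathrm{ch}(v)$ and $\pi'=\pi(\cdot\mid X_U=0)$. Each vertex has at most $k$ parents, so (3.7) gives
$$m':=\pi'(N_U)\ge\frac\rho k\sum_Tm_v=4\gamma\sum_Tm_v .$$
On $Z=\bigcap_TZ_v$ we therefore have $N_U\le m'/4$. If $\pi'(Z)>0$, let $\nu'=\pi'(\cdot\mid Z)$. Subadditivity of $\Delta$, and (3.4) for $\pi'$, give
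$$\frac{m'}4\le\Delta\big(\nu'(N_U),m'\big)\le\lambda\sum_{u\in U}\Delta\big(\nu'(B_u),\pi'(B_u)\big)\le11K\lambda\log\frac1{\pi'(Z)} .$$
Since $m_v\ge\rho\ell_v$, this proves (6.2). Hence
$$\sum_{\mathcal H}\nu(B_v\cap Z_v)\,\ell_v\lesssim D. \tag{6.4}$$

*Holes with many available children.* Choose $\mathcal A\subseteq\mathcal H$ by including each vertex independently with probability $1/(4k)$. Independently, choose a uniformly random color class $\Lambda$. For $v\in\mathcal A$ define
$$U_v=\{u\in\mathrm{ch}(v)\cap\Lambda:\mathrm{pa}(u)\cap\mathcal A=\{v\}\},\qquad E_v=B_v\cap\Big\{N_{U_v}\ge\frac{\gamma m_v}{2k+2}\Big\}.$$
For $v\notin\mathcal A$ put $E_v=\emptyset$.

Fix $\sigma\in B_v\setminus Z_v$. With probability at least $1/(4k(k+1))$, we have $v\in\mathcal A$ and the class $\Lambda$ carries at least a fraction $1/(k+1)$ of $N_{\mathrm{ch}(v)}(\sigma)$. Each child has another parent in $\mathcal A$ with probability at most $1/4$. By Markov's inequality, at least half of that weight lies in $U_v$ with conditional probability at least $1/2$. Thus
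$$\mathbb E_{\mathcal A,\Lambda}\,\nu(E_v)\ge\frac{\nu(B_v\setminus Z_v)}{8k(k+1)} . \tag{6.5}$$

Now fix $\mathcal A$ and $\Lambda$. Put $\tau_v=\rho\ell_v/m_v\le1$ and $g_v=\tau_v^{X_{\mathrm{ch}(v)}}$. By (3.7), $\pi(g_v)\le p_ve^{\ell_v}=q_v$.

To verify (6.2), we may assume $T\subseteq\mathcal A$. Let $U=\bigcup_T\mathrm{ch}(v)$ and $W\subseteq\bigcup_TU_v$. The set $W$ is independent, and its vertices have at most $k|W|$ parents in total. Therefore
$$\pi(\sigma\cap U=W)=\Big(\prod_{u\in W}z_u\Big)\pi\big(X_{U\cup N(W)}=0\big)\ge\pi\Big(\mathbf 1_{\{X_U=0\}}\prod_{u\in W}\kappa z_u\mathbf 1_{B_u}\Big).$$
On the event $\sigma\cap U=W$, each $u\in W\cap U_v$ contributes exactly one factor $\tau_v$ to $\prod_Tg_v$. Sum over $W$, and use $1+x\ge2^x$ on $[0,1]$, noting that $\kappa z_u\le1$:
$$\pi\Big(\prod_Tg_v\Big)\ge\pi\Big(\mathbf 1_{\{X_U=0\}}\prod_{v\in T}\prod_{u\in U_v}(1+\kappa\tau_vz_u\mathbf 1_{B_u})\Big)\ge\pi\Big(\bigcap_TE_v\Big)\,2^{\frac{\kappa\gamma\rho}{2k+2}\sum_T\ell_v}.$$
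This is (6.2). Averaging (6.3) and using (6.5) gives $\sum_{\mathcal H}\nu(B_v\setminus Z_v)\ell_v\lesssim D$. With (6.4), this proves the first inequality in (6.1).

*Occupation variables.* Write $a_v=\nu(\sigma_v)\le q_v$ and $\mathcal H'=\{v:a_v\ge2\pi_v>0\}$. As before, the vertices outside $\mathcal H'$ contribute $\lesssim D$, and $\sum_{\mathcal H'}a_v\lesssim D$.

For $v\in\mathcal H'$ put $h_v=\log_+(a_v/(z_vq_v))$. By (2.1),
$$\Psi(a_v,\pi_v)\le a_vh_v+a_v\log(2/\kappa)+\mathbf 1\{v\in\mathcal H\}\,q_v\ell_v .$$
Only the terms $a_vh_v$ remain to be bounded. Given the spins outside a color class $\Lambda$, the spins in $\Lambda$ are independent, with means at most $z_v\mathbf 1_{B_v}$. Hence
$$\pi\Big(\exp\sum_{v\in\Lambda\cap\mathcal H'}\big[h_v\sigma_v-z_v(e^{h_v}-1)\mathbf 1_{B_v}\big]\Big)\le1 .$$
By (2.3), $\sum_{\Lambda\cap\mathcal H'}a_vh_v\le D+\sum_{\mathcal H'}a_v\lesssim D$. Summing over the $k+1$ classes finishes the proof. $\square$

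Applied to each pair $(\nu^S,\pi^S)$, the second inequality gives $F_s\le C_0J_s$ for a constant $C_0$. By (2.6),
$$J_s\ge s^{C_0}D(\nu\|\pi)\qquad(0<s\le1). \tag{6.6}$$

## 7. FINITE-TIME ENTROPY CONTRACTION

Let $\nu$ have the same support as $\pi$. Put $c_v=1/(1+z_v)$, and write $\sigma+v=\sigma\cup\{v\}$. The dynamics removes $v$ at rate $c_v$, and adds it at rate $c_vz_v$ on $O_v$. Its entropy production is
$$\mathcal I=-\frac d{dt}\Big|_{t=0}D(\nu e^{tL}\|\pi)=\sum_vc_v\sum_{\sigma\in O_v}\Xi\big(\nu(\sigma+v),z_v\nu(\sigma)\big).$$
Define
$$\Gamma_s=\mathbb E_s\sum_vc_v\,(a_v^S-b_v^S)\log\frac{a_v^S}{\pi_v^S} .$$

**Lemma 7.1** (Evolution of the thinned entropy). *Along the dynamics,*
$$\frac d{dt}D(\tilde\nu_s\|\tilde\pi_s)=-\frac{1-s}s\,\Gamma_s .$$
*Moreover, $\mathbb E_s\sum_v\Xi(a_v^S,b_v^S)\le(1+\lambda)s\,\mathcal I$.*

*Proof.* Put $w(\sigma,S)=(1-s)^{|S|}s^{|\sigma\setminus S|}$ and
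$$h(\sigma)=\sum_{S\subseteq\sigma}w(\sigma,S)\log\frac{\tilde\nu_s(S)}{\tilde\pi_s(S)} .$$
Total mass is conserved, so the derivative equals
$$\nu(Lh)=\sum_vc_v\sum_{\sigma\in O_v}\big(z_v\nu(\sigma)-\nu(\sigma+v)\big)\big(h(\sigma+v)-h(\sigma)\big).$$
By (2.4),
$$h(\sigma+v)-h(\sigma)=(1-s)\sum_{S\subseteq\sigma}w(\sigma,S)\log\frac{a_v^S}{\pi_v^S}.$$
Also, with both sums below taken over $\sigma\in O_v$ containing $S$,
$$\tilde\nu_s(S)\,a_v^S=s\sum_\sigma w(\sigma,S)\,\nu(\sigma+v),\qquad\tilde\nu_s(S)\,b_v^S=s\sum_\sigma w(\sigma,S)\,z_v\nu(\sigma).$$
Substitution proves the derivative formula. Applying subadditivity of $\Xi$ to the last display, and summing over $S$ and $v$, proves the inequality. $\square$

**Lemma 7.2.** *There are constants $C_1,C_2>0$ such that, for $0<s\le s_1:=\min\big(\tfrac12,\tfrac1{2(k+1)\lambda}\big)$,*
$$F_s\le C_1\Gamma_s+C_2s(\mathcal I+J_s). \tag{7.1}$$

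*Proof.* Fix $S$ and $v$ with $z_v^S>0$. Abbreviate $a=a_v^S$, $b=b_v^S$, $\bar a=\pi_v^S$, $q=\nu^S(B_v)$ and $p=\pi^S(B_v)$. By (2.1) and the choice of $s_1$, we have $b\le z_v^Sq$ and $\bar a\ge z_v^Sp/2$.

Suppose first that $v$ is in excess. If $b\le a/2$, then $(a-b)\log(a/\bar a)\ge\Psi(a,\bar a)/2$. If $b>a/2$, then $q/p\ge a/(4\bar a)\ge2$, and so
$$b\log(a/\bar a)\le s\lambda\,q\log(4q/p)\lesssim s\Psi(q,p).$$
In both cases
$$(a-b)\log(a/\bar a)\ge\tfrac12\Psi(a,\bar a)-Cs\,\Psi(q,p). \tag{7.2}$$

Suppose next that $v$ is not in excess. For every $\xi>0$ there is $C_\xi$ such that
$$(a-b)\log(a/\bar a)\ge-\xi\,\Psi(a,\bar a)-C_\xi\,\Xi(a,b). \tag{7.3}$$
If $b\le2a$, this follows from Young's inequality, since $(a-b)^2/a\le2\Xi(a,b)$ and $a\log^2(a/\bar a)\lesssim\Psi(a,\bar a)$. If $b>2a$, the left side is at least $-(b-a)\log8\ge-3\Xi(a,b)$.

Multiply (7.2) and (7.3) by $c_v\in[1/(1+\lambda),1]$, sum over $v$, and average over $S$. Proposition 6.1 and Lemma 7.1 give
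$$\Gamma_s\ge\frac{F_s^+}{2(1+\lambda)}-\xi F_s^--C'_\xi\,s(\mathcal I+J_s). \tag{7.4}$$
For vertices not in excess, (2.2) gives $\Psi(a,\bar a)\lesssim\Xi(a,b)+\Delta(b,\bar a)$. So Lemma 7.1 and Proposition 4.1, with $\zeta=s\lambda$, give
$$F_s^-\le C\big(F_s^++s(\mathcal I+J_s)\big). \tag{7.5}$$
Insert (7.5) into (7.4) with $\xi=1/(4C(1+\lambda))$, and solve for $F_s^+$. A second use of (7.5) gives (7.1). $\square$

*Proof of (1.2).* Choose $s_0=\min(s_1,1/(2C_2))$. Integrate (7.1) against $ds/s$ over $(0,s_0)$. By (2.6), and because $J_s$ is nondecreasing,
$$J_{s_0}\le C_1\int_0^{s_0}\Gamma_s\,\frac{ds}s+\frac12(\mathcal I+J_{s_0}).$$

Let $\nu_t=\nu e^{tL}$, and define $\Phi$ by (1.4). For $t>0$ the law $\nu_t$ has the same support as $\pi$. The thinned entropies are then smooth in $t$ and $s\in[0,1/2]$, so we may differentiate under the integral. Lemma 7.1 and (6.6) give
$$-\frac d{dt}\Phi(\nu_t)=\mathcal I+2C_1\int_0^{s_0}\Gamma_s\,\frac{ds}s\ \ge\ J_{s_0}\ \ge\ s_0^{C_0}D(\nu_t\|\pi).$$
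By data processing,
$$D(\nu_t\|\pi)\le\Phi(\nu_t)\le(1+2C_1)D(\nu_t\|\pi).$$
Thus (1.2) holds with $C=1+2C_1$ and $c=s_0^{C_0}/(1+2C_1)$. $\square$

*Remark 7.3* (Limits of the statement). The prefactor $C$ in (1.2) cannot be replaced by $1$. That would be a modified logarithmic Sobolev inequality, which fails on stars [8]. Our constants depend on $k$, and we make no claim for graphs of unbounded degeneracy. The theorem transfers (1.1) to mixing; it does not determine the range of $\lambda$ in which (1.1) holds.

## 8. MIXING OF THE DISCRETE-TIME CHAIN

*Proof of (1.3).* Let $0<u<1/2$. At time $\log(n/u)$, a vertex $v$ is occupied with probability at most $u/n+z_v$. So, except with probability $2u$, no vertex with $z_v<u/n$ is occupied at that time. Every such state $\sigma$ satisfies
$$\log(1/\pi(\sigma))\le n\log\big((1+\lambda)n/u\big).$$
By (1.2) and Pinsker's inequality, a further time $O(\log(n/u))$ brings the total-variation distance below $3u$. Hence, for suitable constants,
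$$\max_\sigma\|e^{tL}(\sigma,\cdot)-\pi\|_{\rm TV}\le Cne^{-ct}.$$
Expanding (1.2) to second order around $\pi$ gives $\operatorname{Var}_\pi(e^{tL}f)\le Ce^{-ct}\operatorname{Var}_\pi f$. So $L$ has spectral gap at least $c/2$.

A Poisson variable of integer mean $m\ge1$ equals $m$ with probability at least $1/(3\sqrt m)$. Therefore $M^m\le3\sqrt m\,e^{(m/n)L}$ entrywise. It follows that $M^m(\sigma,\cdot)=\nu_1+\nu_2$, where $0\le\nu_1\le3\sqrt m\,\pi$ and $\nu_2\ge0$ has mass at most $3C\sqrt m\,ne^{-cm/n}$.

The matrix $M$ is an average of orthogonal projections, so its spectrum is nonnegative. Apply its spectral gap to $\nu_1$ for $m$ more steps:
$$\|M^{2m}(\sigma,\cdot)-\pi\|_{\rm TV}\lesssim n\sqrt m\,e^{-cm/(2n)} .$$
This proves (1.3) and completes the proof of Theorem 1.1. $\square$

*Proof of Corollary 1.2.* Assume (a), and let $G\in\mathcal G$. Join a vertex $v$ to the center of a new star with $j$ leaves. The new graph is in $\mathcal G$. Its marginal on $G$ is the hard-core measure in which the fugacity of $v$ is multiplied by
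$$r_j=1-\frac\lambda{\lambda+(1+\lambda)^j}.$$
Since $r_j\uparrow1$, repeating this operation produces a dense set of vectors $z\in[0,\lambda]^V$. Apply (a) with $h$ vanishing on the new vertices. By continuity, $G$ satisfies (1.1). Theorem 1.1 now gives (c) and (d).

We saw above that (c) implies (b). The bound $t_{\rm mix}(\varepsilon)\ge(\mathrm{gap}(M)^{-1}-1)\log(1/(2\varepsilon))$ of [17, Theorem 12.5], with $\varepsilon\to0$, shows that (d) implies (b).

Finally, for $f=\sum h_v\sigma_v$ we have $-\pi(fLf)\le\sum h_v^2\pi_v$. So (b) implies (a). $\square$

## 9. SPARSE RANDOM GRAPHS

We verify (1.1) by the Bochner method [18]. The use of the smallest adjacency eigenvalue for the hard-core model comes from [13, 19]. Schiller [12] applies the method on $G(n,d/n)$ by enclosing the vertices of large degree in blocks. We handle them by orienting their edges.

**Lemma 9.1.** *Suppose that no edge of $G$ lies in two triangles, and that the edges split into spanning subgraphs $G_1$ and $G_2$. Assume that $G_1$ is $4$-degenerate, and that the adjacency matrix $A_2$ of $G_2$ has smallest eigenvalue at least $-r$, where $r>0$. If $\lambda\le\min(1/128,1/(4r))$, then (1.1) holds with $\eta=4$.*

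*Proof.* In this proof, children refer to $G_1$, while $O_u$ is still the event that $u$ and all its neighbors in $G$ are vacant. Put $\hat L_u=(1+z_u)(P_u-I)$ and $\hat L_U=\sum_{u\in U}\hat L_u$. For a function $f$, set
$$y_u=z_u\mathbf 1_{O_u}\nabla_uf,\qquad\mathcal E_u=-\pi(f\hat L_uf)=z_u\pi\big(\mathbf 1_{O_u}(\nabla_uf)^2\big),\qquad e_{uv}=\pi(\hat L_uf\,\hat L_vf).$$
Let $\mathcal E=\sum_u\mathcal E_u$. Then $e_{uu}=(1+z_u)\mathcal E_u$ and $\pi(y_u^2)\le\lambda\mathcal E_u$.

If $u,v$ are adjacent, then $\hat L_uf\,\hat L_vf=y_u\hat L_vf=y_uy_v$ pointwise, since an occupied endpoint freezes the other one. If they are distinct and nonadjacent, then $P_u$ and $P_v$ commute, so $e_{uv}\ge0$. Let $\mathcal S$ be the sum of $e_{uv}$ over ordered pairs of this second kind. With $y=(y_u)_{u\in V}$,
$$\begin{aligned}\pi\big((\hat L_Vf)^2\big)&\ge\mathcal E+\mathcal S+\pi(y^{\mathsf T}A_2y)+2\sum_x\pi\big(y_x\hat L_{\mathrm{ch}(x)}f\big)\\&\ge\mathcal E+\mathcal S-\frac{\mathcal E}4-\frac{\mathcal E}4-4\lambda\sum_x\pi\big((\hat L_{\mathrm{ch}(x)}f)^2\big).\end{aligned}$$
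The second line uses $r\lambda\le1/4$ and $2|ab|\le a^2/(4\lambda)+4\lambda b^2$.

By the triangle assumption, the edges of $G$ inside $\mathrm{ch}(x)$ form a matching. For each of them, $2e_{uv}\le\lambda(\mathcal E_u+\mathcal E_v)$. Each vertex lies in at most four sets $\mathrm{ch}(x)$. Hence the last sum is at most $4(1+2\lambda)\mathcal E+4\mathcal S$.

Since $\lambda\le1/128$, we obtain $\pi((\hat L_Vf)^2)\ge\mathcal E/4$. Applied to eigenfunctions, this shows that the irreducible generator $\hat L_V$ has spectral gap at least $1/4$. For $f=\sum h_v\sigma_v$ we have $\mathcal E=\sum h_v^2\pi_v$, which gives (1.1). $\square$

*Proof of Theorem 1.3.* Let $V_+$ be the set of vertices of degree greater than $2d$. Let $G_1$ consist of the edges meeting $V_+$, and let $G_2$ consist of the other edges. Each statement below holds with probability tending to one.

The expected number of pairs of triangles sharing an edge is $O(d^5/n)$, so there is no such pair.

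The empirical degree distribution and its mean converge in probability to those of a Poisson variable of mean $d$. For large $d$, its tail gives
$$|V_+\cup N(V_+)|\le\sum_{v\in V_+}(1+\deg v)\le\frac n{3d^2}.$$
The expected number of $j$-vertex sets spanning at least $2j$ edges is at most
$$\Big(\frac{en}j\Big)^j\Big(\frac{ejd}{4n}\Big)^{2j}=\Big(\frac{e^3d^2j}{16n}\Big)^j .$$
The sum of these bounds over $j\le n/(3d^2)$ tends to zero. So every nonempty subset of $V_+\cup N(V_+)$ induces average degree below $4$. Consequently $G_1$ is $3$-degenerate and $G$ is $\lfloor2d\rfloor$-degenerate.

Let $A$ be the adjacency matrix of $G$. We use the following case of [20, Theorem 1.1], which holds with probability at least $1-1/n$. Delete all edges meeting any set of at most $10n/d$ vertices. If the remaining graph has maximum degree $d'$ and adjacency matrix $A'$, then $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$, for an absolute constant $C$.

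Take this set to be $V_+$. Since $\mathbb EA\succeq-(d/n)I$, the smallest eigenvalue of $A_2$ is at least $-C'\sqrt d$ with $C'$ absolute. Lemma 9.1 gives (1.1) with $\eta=4$ and $\lambda=c_0/\sqrt d$, where $c_0=1/(4C')$ and $d$ is large. Theorem 1.1 completes the proof. $\square$

## 10. HOW THIS REMOVES THE DEGREE BOUND

Consider a star with $m$ leaves and an occupied center. The relative entropy is of order $m$, and removing the center hardly changes it. It is lost only afterwards, as the leaves fill in. Thinning detects this loss earlier. When the center is hidden, the thinned configuration cannot distinguish it from a vacant center surrounded by a hole, whereas a visible center is recognized as very unlikely. So the thinned entropy falls at the moment the center is removed. This is the term $F_s^+$ in (7.4).

A birth of an unlikely vertex can undo that gain. Such a birth requires a hole, and Proposition 6.1 charges the excess of holes to the available entropy. After thinning, births carry a factor $s$, so their cost is absorbed for small $s$. Inequality (6.6) then returns from small fugacity to the original one.

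No step discards a rare event. Every error term is bounded by a multiple of a relative entropy or of its production, and so vanishes at equilibrium. This is why the contraction persists at every scale of the entropy and the mixing bound has only one logarithm.
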